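# PDL with Counting and Self-Reachability Is ExpTime-Complete over Finite and Arbitrary Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The loop operator of Propositional Dynamic Logic (PDL) says that a world can return to itself along a regular program. Combined with counting, even with mere determinism, it defines grids and makes reasoning undecidable. We show that decidability returns when the enforced loops are self-reachability conditions $\mathrm{loop}(\pi^+)$.

Consider PDL with converse, loops, and graded modalities on actions and their converses, with numbers in binary. Suppose that every positively occurring loop either has the form $\mathrm{loop}(\pi^+)$ or mentions no counted action outside its tests. Then satisfiability and finite satisfiability are both ExpTime-complete. Negated loops are unrestricted. The special case without counting is the finite satisfiability problem for PDL with loops, which Bednarczyk and Swoboda left open. Among star-free loop shapes, we determine exactly which can be enforced without losing decidability.

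Counting forces the enforced cycles to share edges, so models no longer unravel into cacti. We build infinite models by closing one cycle at a time, and finite ones by rewiring an expanding cover.

## 1 Introduction

**PDL with loops.** PDL [11] is the modal logic of regular programs. Its extension LPDL adds formulæ $\mathrm{loop}(\pi)$, true at the worlds that lie on a cycle matching $\pi$. Danecki [9] proved satisfiability ExpTime-complete by giving each enforced cycle a private copy, which turns a model into a cactus.

Finite satisfiability has resisted this method. Bednarczyk and Swoboda [2] recently proved it ExpTime-complete, with converse, when tests are atomic and each negated non-atomic loop has the form $\mathrm{loop}(\pi^+)$. They call such loops *self-reachability* conditions, and they leave the full logic open.

**Counting.** Pointers are deterministic, and database schemas bound the number of neighbours. Both are expressed by graded modalities, which PDL with converse accommodates in ExpTime over arbitrary models [8, 10]. Loops do not mix with them. If $a$ and $b$ are bijections, then $\mathrm{loop}(a\circ b\circ\bar a\circ\bar b)$ describes a grid. This is the phenomenon behind the undecidability of deterministic PDL with intersection [15].

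Yet the cyclic properties one usually wants do not fix the length of a cycle. Typical ones say that a node belongs to a circular list, or that every transaction can be undone. These are self-reachability conditions, and they already defeat cactus unravelling. Let $a$ and $b$ be bijections and require
$$\mathrm{loop}(a^+)\wedge\mathrm{loop}(b^+)\wedge\mathrm{loop}((a\circ b)^+)$$
everywhere. Every edge then lies on two enforced cycles, and determinism prevents us from giving each cycle its own copy of the edge.

**Related work.** The closest results each lack an ingredient.

- The results of [2, 9] have no counting. The same holds for Bojańczyk's finite satisfiability theorem for the two-way $\mu$-calculus [4], and for finite entailment of regular path queries in $\mathcal{ALC}$ [14]. The last two settings cannot enforce cycles.
- Finite-model reasoning with counting and converse is ExpTime-complete when there is no iteration [19].
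- Jung, Lutz and Zeume [18] combine functionality, converse, nominals and restricted iteration over finite and arbitrary models, but have no loops.

We know of no earlier decision procedure, over either class of models, that enforces cycles of arbitrary regular programs through counted edges.

**Motivation.** In [2], self-reachability is a restriction on *forbidden* cycles, imposed by the proof. We observe that it has an intrinsic role for *enforced* cycles. Passing to a finite cover preserves all counting constraints and all forbidden cycles. It also preserves $\mathrm{loop}(\pi^+)$, since a cycle can be traversed repeatedly until its lift closes. A grid, in contrast, does not survive covers. This suggests where the boundary of decidability should lie.

**Results.** Call a formula *tame* if each positively occurring loop either has the form $\mathrm{loop}(\pi^+)$ or mentions no counted action outside its tests.

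**Theorem 1.1 (Main result).** *Satisfiability and finite satisfiability of tame formulæ of PDL with converse, loops and graded modalities are ExpTime-complete.*

Formulæ without counting are tame, so the theorem includes the problem left open in [2].

A *shape* is a regular language $L$ over variables, with $\varepsilon\notin L$. An *$L$-loop* is obtained by substituting programs for the variables in $\mathrm{loop}(L)$. Shapes containing $\varepsilon$ would give valid loops.

**Theorem 1.2 (Frontier).** *Fix a shape $L$, and consider the formulæ whose positive loops are all $L$-loops.*

1. *If every $w\in L$ satisfies $w^{n!}\in L$ for all large $n$, then satisfiability and finite satisfiability are ExpTime-complete.*
2. *If some $w\in L$ has only finitely many powers in $L$, then both problems are undecidable.*

*If $L$ is star-free, exactly one of the two cases applies.*

**Techniques and their origins.** Section 3 reduces enforced cycles to a recurrence condition on non-backtracking walks. Sections 4 and 5 achieve recurrence in arbitrary and in finite graphs. These three sections are the core of the paper. Section 6 proves Theorem 1.2.

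Several ideas are borrowed. Reversing arcs inside strongly connected components comes from finite semigroup theory [1, 20]. Computing with orbits of labels comes from [6]. The linear-algebraic step in Appendix B builds on the approach of [19] and is related to linear equations with data [12, 17]. We use two deep theorems, of Bourgain and Gamburd [7] and of Ribes and Zalesskii [21], and state both in Section 5.

## 2 Preliminaries

**The logic.** A *letter* $\sigma$ is an action $a$ or its converse $\bar a$. Programs and formulæ are given by
$$\pi::=\sigma\mid\varphi?\mid\pi\circ\pi\mid\pi\cup\pi\mid\pi^*\mid\pi^+,$$
$$\varphi::=P\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle\pi\rangle\varphi\mid\langle\sigma\rangle^{\geq n}\varphi\mid\mathrm{loop}(\pi).$$
The semantics over Kripke structures is standard. A world $x$ satisfies $\mathrm{loop}(\pi)$ if $(x,x)$ belongs to the relation defined by $\pi$. It satisfies $\langle\sigma\rangle^{\geq n}\varphi$ if at least $n$ of its $\sigma$-successors satisfy $\varphi$, where $n$ is written in binary.

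An action is *counted* if it or its converse occurs in a graded modality. An occurrence of a subformula, possibly inside a test, is *positive* if it lies under an even number of negations.

**Graphs and covers.** A *graph* $G$ has vertices and *darts*. Each dart $h$ has a tail vertex and a partner $\bar h\neq h$, whose partner is $h$. The head of $h$ is the tail of $\bar h$, and $\{h,\bar h\}$ is an *edge*. Self-loops and parallel edges are allowed.

Let $F(G)$ be the free group with one generator per edge, in which partners are mutually inverse. A homomorphism from $F(G)$ to a finite group $\Gamma$ defines a *cover*. Its vertices are the pairs $(v,g)$ with $g\in\Gamma$, and its dart $(h,g)$ leads from $(\mathrm{tail}\,h,g)$ to $(\mathrm{head}\,h,gh)$. All labels lift to covers.

**Normal form.** We translate formulæ into the following combinatorial problem.

**Definition 2.1 (Specification).** A *specification* consists of:

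- a finite set $Q$ of states;
- a finite set $D$ of dart labels with a fixed-point-free involution $d\mapsto\bar d$, and a relation $\delta_d\subseteq Q^2$ for each $d\in D$;
- a finite set $\Lambda$ of vertex labels, some of them *initial*;
- for each $\lambda\in\Lambda$, a set $D_\lambda\subseteq D$ of size at most three and relations $\mathrm{Req}_\lambda\subseteq\delta_\lambda\subseteq Q^2$ and $\mathrm{Forb}_\lambda\subseteq Q^2$.

A *realisation* is a labelled graph $G$ in which partner darts have partner labels, and the darts leaving a vertex labelled $\lambda$ are labelled bijectively by $D_\lambda$.

Its *configuration graph* $\mathcal C(G)$ is a digraph on the pairs $(v,q)$, with two kinds of arcs:

- a *stationary arc* $(v,p)\to(v,q)$ whenever $v$ has label $\lambda$ and $(p,q)\in\delta_\lambda$; it is *required* if $(p,q)\in\mathrm{Req}_\lambda$;
- a *lane* $(\mathrm{tail}\,h,p)\to(\mathrm{head}\,h,q)$ on the dart $h$ whenever $h$ has label $d$ and $(p,q)\in\delta_d$.

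A *solution* is a realisation in which an initial label occurs, every required arc lies on a cycle, and no path leads from $(v,p)$ to $(v,q)$ when $v$ has label $\lambda$ and $(p,q)\in\mathrm{Forb}_\lambda$.

**Lemma 2.2.** *From a tame formula $\varphi$ one can compute in exponential time a specification, with $|Q|$ polynomial in $|\varphi|$, that has a (finite) solution if and only if $\varphi$ has a (finite) model.*

The proof is in Appendix A.

> **Proviso.** Until Section 6 we fix a specification obtained from Lemma 2.2. The words "polynomial" and "exponential" refer to $|\varphi|$.

## 3 Markings: A Local Account of Enforced Cycles

A path in $\mathcal C(G)$ spells a word of darts. We call the path *trivial* if this word equals $1$ in $F(G)$. Trivial paths can be certified locally, as on trees. We isolate what else is needed to put the required arcs on cycles.

A *turn* at a vertex $v$ is a pair $(\ell,\ell')$ of lanes such that $\ell$ enters $v$ on a dart $h$ and $\ell'$ leaves $v$ on a dart other than $\bar h$.

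**Definition 3.1 (Marking).** A *marking* declares some lanes *thin* and some others *thick*, and marks some turns. Each marked turn joins two thin lanes or two thick lanes. Each thick lane has at least one successor and at least one predecessor under marked turns. Each thin lane has exactly one of each.

A *track* is a sequence of lanes linked by marked turns. Its dart word is therefore reduced. A lane *forks forwards* if two tracks of equal length start with it and have different dart words. Forking *backwards* is defined symmetrically.

Let $\mathcal C^+(G)$ extend $\mathcal C(G)$ by two kinds of arcs:

- the reverse of each thin or thick lane, placed on the partner dart;
- for each marked turn $(\ell,\ell')$, a stationary arc from the start of $\ell'$ to the end of $\ell$.

A marking is *recurrent* if every marked turn lies on a closed track. It is *adequate* if:

- **(A1)** for each marked turn $(\ell,\ell')$, a trivial path of $\mathcal C(G)$ leads from the end of $\ell$ to the start of $\ell'$;
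- **(A2)** for each required arc, a trivial path of $\mathcal C^+(G)$ leads from its end to its start.

**Lemma 3.2.** *A realisation has an adequate recurrent marking if and only if all its required arcs lie on cycles. In that case the marking can be chosen so that every thick lane forks in both directions.*

*Proof.* By (A1), a closed track expands to a closed path of $\mathcal C(G)$. Under a recurrent marking, every new arc of $\mathcal C^+(G)$ can therefore be replaced by a path of $\mathcal C(G)$. Then (A2) puts each required arc on a cycle.

For the converse, call a turn *good* if it has a trivial path as in (A1). Good turns form a digraph on the lanes. Consider a strongly connected component that contains a turn, with forking understood inside this component.

Suppose that no lane of the component forks forwards. Then each lane determines a unique infinite dart word, which is purely periodic. Two purely periodic words that agree from some position onwards are equal, so no lane forks backwards either. By symmetry and strong connectivity, either all lanes of the component fork in both directions, or none forks.

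In the first case, declare all its lanes thick and mark all its turns. In the second case, choose one simple cycle $Z$ in it, declare the lanes of $Z$ thin, and mark the turns of $Z$. The resulting marking is recurrent and satisfies (A1).

To check (A2), let a required arc $f$ lie on a cycle $\gamma$. If $\gamma$ is trivial, we are done. Otherwise, cyclically reduce the dart word of $\gamma$. Some lanes survive, and the parts of $\gamma$ between consecutive survivors are trivial. So the survivors form a cycle of good turns, and $f$ lies on a trivial path witnessing one of these turns, say $(\ell,\ell')$. It suffices to find a trivial path of $\mathcal C^+(G)$ from the start of $\ell'$ to the end of $\ell$.

If the turn is marked, this path is a single arc. Otherwise the turn lies in a component without forks, with chosen cycle $Z$. Take a closed sequence $Y$ of good turns that starts at a lane $z$ of $Z$ and passes through $(\ell,\ell')$. As nothing forks, some powers $Y^m$ and $Z^n$, both read from $z$, have the same dart word.

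Expand $Y^m$ to a closed path of $\mathcal C(G)$, and follow it by $Z^n$ traversed backwards in $\mathcal C^+(G)$. This is a trivial closed path. It contains a trivial path from the end of $\ell$ to the start of $\ell'$, and its remaining part is the path we need. ∎

**Facts.** A *fact* at $v$ asserts a trivial path from $(v,p)$ to $(v,q)$, in either $\mathcal C(G)$ or $\mathcal C^+(G)$. The true facts are exactly those derivable by four local rules:

- reflexivity;
- inclusion of stationary arcs;
- transitivity;
- crossing a dart, using a fact at its head, and crossing back.

**Decorations.** We use *atoms* from a structure $\mathbb A$. This is either $(\mathbb Q,<)$ or the countable universal homogeneous partial order $\mathbb P$. Every countable linear order embeds in $\mathbb Q$, and every countable partial order embeds in $\mathbb P$. In both, two tuples lie in the same orbit of $\mathrm{Aut}(\mathbb A)$ exactly when they have the same order type.

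A *decoration* of a vertex $v$ records:

- its label, and the marking of the lanes leaving $v$ and of the turns at $v$;
- a set of *claimed* facts, each with a justifying rule instance and a *stage* in $\mathbb A$;
- a *rank* $r_v(q)\in\mathbb A$ for each $q\in Q$.

We impose the following conditions at every vertex.

- **(L1)** The requirements of Definition 3.1 hold.
- **(L2)** Each justification is a correct rule instance, whose premises are claimed and have strictly smaller stages.
- **(L3)** The facts demanded by (A1) and (A2) are claimed.
- **(L4)** Ranks weakly increase along the arcs of $\mathcal C(G)$.

If there is no infinite sequence of successive premises, then all claimed facts are true and the marking is adequate. By (L2), this is automatic in a finite graph.

Every countable solution has a *canonical* decoration. Take the marking of Lemma 3.2. Claim all true facts, with their least derivation heights as stages. For the ranks, order the strongly connected components of $\mathcal C(G)$ by reachability, and embed this order in $\mathbb P$, or a linear extension of it in $\mathbb Q$.

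**Colours.** The *colour* of a vertex consists of its decoration and the decorations of the heads of its darts. The colour of a dart consists of its label and the decorations of its tail and head. Reversing a dart gives the *partner* colour. The *type* of a lane consists of its dart colour and its two states.

Conditions (L1)–(L4) are properties of single colours. Given any family of colours, we may pair their darts arbitrarily, provided that paired darts have partner colours. Each vertex of the resulting graph then has its intended colour.

A colour contains polynomially many atoms. Hence colours, and also pairs and triples of colours, form exponentially many orbits. A set is *invariant* if it is a union of orbits.

## 4 Arbitrary Models: Closing One Cycle at a Time

In this section $\mathbb A=\mathbb P$. We consider only colours that satisfy (L1)–(L4) and the following condition.

- **(L5)** If $v$ has label $\lambda$ and $(p,q)\in\mathrm{Forb}_\lambda$, then $r_v(p)\not\leq r_v(q)$.

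Together, (L4) and (L5) exclude all forbidden paths.

Let $X$ be an invariant set of colours. A *fragment* is a finite graph with colours in $X$ in which some darts may be unpaired, or *dangling*. The lanes on a dangling dart are *exits*, and the lanes on its missing partner are *entries*. A *chain* is a fragment whose vertices form a path. To *attach* a fragment at a dangling dart is to pair this dart with a dart of a fresh copy of the fragment.

Let $\mathcal L(X)$ be the digraph on lane types that has an arc for each marked turn of each colour in $X$. Every path in $\mathcal L(X)$ is realised by a track through a chain.

**Definition 4.1 (Saturation).** The set $X$ is *saturated* if every $c\in X$ satisfies the following.

- **(U1)** At each dart of $c$ one can attach a non-empty finite tree with this property: no sequence of successive premises that starts at its root and stays inside the tree continues across a dangling dart.
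- **(U2)** Each marked turn of $c$ lies on a cycle of $\mathcal L(X)$.
- **(U3)** For each thick lane leaving $c$, one can attach a chain at its dart such that two tracks starting with the lane traverse the chain and leave its last vertex on different darts. The symmetric condition holds for thick lanes entering $c$.

**Lemma 4.2.** *A solution exists if and only if some saturated set contains a colour with an initial label.*

*Proof.* Given a solution, restrict it to a connected component containing an initial label. This component is countable. Decorate it canonically, and let $X$ be the union of the orbits of its colours. Conditions (U2) and (U3) come from Lemma 3.2. For (U1), unravel the graph behind the given dart to a depth exceeding all derivation heights at the root of the unravelling.

Conversely, let $X$ be saturated. We build an increasing sequence of fragments, starting with one vertex that has an initial label. We maintain the following invariant.

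**(I)** *Every thick lane lies on a track from an entry to an exit.*

A single vertex satisfies (I), by (L1). Attaching a vertex preserves (I), since tracks can be prolonged through it and never turn back. The main step is the following claim.

*Claim. Let $K$ be a fragment satisfying (I), and let $t$ be a marked turn of $K$. Then $K$ extends to a fragment satisfying (I) in which $t$ lies on a closed track.*

Suppose that $t$ is not yet on a closed track. Then it lies on a track $\tau$ from an entry $\ell'$ to an exit $\ell$. For thick lanes this follows from (I). For thin lanes it follows from the uniqueness of successors and predecessors. Let $h'$ and $h$ be the dangling darts at the two ends of $\tau$.

*Step 1: separating the ends.* Suppose that $h=h'$.

If $\ell$ is thick, attach the chain given by (U3) for $\ell$. Prolong $\tau$ backwards until it again starts with an entry. Of the two forward prolongations, at least one ends at a different dangling dart.

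If $\ell$ is thin, let $h_0,\dots,h_n$ be the darts of $\tau$. Thus $h_n=h$, and $h_0$ is its missing partner. By (U2), some chain carries a track from the type of $\ell$ to the type of $\ell'$. Let $B$ be this chain followed by a chain that copies $\tau$. Attach $|Q|^2$ copies of $B$ in a row at $h$. The track $\tau$ continues forwards through all of them. We show that its backward prolongation leaves the row before the far end.

Otherwise, that prolongation crosses the boundaries of the copies in lanes $m_0=\ell',m_1,\dots,m_{|Q|^2}$. These lanes have the same dart colour, so two of them have the same type. As thin lanes have unique successors, some $m_i$ with $i\geq1$ then has the type of $\ell'$. So a lane of this type traverses a copy of $\tau$ in the opposite direction.

The same turns are marked in $K$. Hence the track that starts with $\ell'$ in $K$ has darts $\bar h_n,\dots,\bar h_0$. But this track is $\tau$, and a non-empty reduced word differs from its inverse. This is a contradiction.

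We rename the extended fragment and track to $K$ and $\tau$, and assume from now on that $h\neq h'$.

*Step 2: providing side exits.* We prolong $\tau$ through a chain attached at $h$. The dangling darts of this chain, other than the one on which $\tau$ ends, are its *side darts*. We arrange two things:

- every thick exit of $K$ at $h$ continues to an exit at a side dart;
- every thick entry of $K$ at $h$ is reached from an entry at a side dart.

Treat these lanes one at a time. Prolong the current exit through the chain built so far. If it does not leave sideways, it arrives as a thick exit $m$ on the end dart. Take the chain given by (U3) for $m$. Attach its vertices one by one, prolonging $\tau$ through each.

If $\tau$ departs from this chain, stop. The dart on which $m$ continues has then become a side dart. If the last vertex is reached, one of the two branches of $m$ avoids the dart taken by $\tau$, and so leaves sideways.

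Entries are treated in the same way, using backward forks. Repeat the whole step at $h'$, prolonging $\tau$ backwards.

*Step 3: closing.* By (U2), $\mathcal L(X)$ has a path from the type of the last lane of $\tau$ to the type of its first lane. Realise this path by a chain joining the two ends of $\tau$. If the path is empty, pair the two darts directly. Now $t$ lies on a closed track.

It remains to check (I). A thick lane of $K$ reaches an exit of $K$. That exit is either still an exit, or lies at $h$ or $h'$ and continues to a side dart by Step 2. The vertices added in Steps 2 and 3 form a path from $h$ to $h'$. So a track from a new thick lane either reaches an exit or enters $K$, where the previous case applies. Entries are symmetric. This proves the claim.

We now interleave two operations. The first applies the claim, in such a way that every marked turn is eventually treated. The second, performed infinitely often, attaches the trees of (U1) at all dangling darts.

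The limit is a realisation with a recurrent marking. After the second operation is applied to a fragment $K$, every sequence of premises starting in $K$ remains in the resulting finite fragment. Such a sequence is finite, by (L2). So the marking is adequate. By Lemma 3.2, (L4) and (L5), the limit is a solution. ∎

**Lemma 4.3.** *The greatest saturated set is computable in exponential time.*

*Proof.* The conditions are monotone in $X$, so we repeatedly delete the orbits that violate them. Each test takes exponential time.

For (U1), annotate each tree vertex with a set of facts. These sets must include all claimed facts at the root, be closed under premises inside the tree, and have no premise across a dangling dart. This is an emptiness test for an automaton on finite trees with exponentially many states.

For (U3), perform a reachability test on orbits of dart colours, each carrying two lanes. In both cases a witness over orbits can be instantiated with atoms vertex by vertex, since $X$ is invariant.

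For (U2), the reachability relation of $\mathcal L(X)$ is invariant. Compute it as a set of orbits of pairs, composing along orbits of triples. ∎

## 5 Finite Models: Rewiring an Expanding Cover

The construction above keeps creating new dangling darts. For finite models we first find a finite graph with suitable colours, and then repair it. In this section $\mathbb A=\mathbb Q$.

**Forbidden paths.** Let $\mathcal C^=(G)$ extend $\mathcal C(G)$ by the reverse of every arc whose two ends have equal ranks. Add to each decoration a preorder $\sqsubseteq_v$ on $Q$, and replace (L5) by the following.

- **(L5′)** The preorder $\sqsubseteq_v$ contains no pair forbidden at $v$, and it contains all stationary arcs of $\mathcal C^=(G)$ at $v$. Moreover, $p\sqsubseteq_v q$ whenever $\mathcal C^=(G)$ has arcs $(v,p)\to(w,p')$ and $(w,q')\to(v,q)$ on partner darts with $p'\sqsubseteq_w q'$.

By induction, (L5′) excludes trivial paths of $\mathcal C^=(G)$ between forbidden pairs. We call the decorations and colours defined so far *basic*. The *signature* of a lane is its type with respect to basic colours.

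**Roots.** Extend decorations by giving each thick lane a *name*, which is a signature. A thick lane is a *root* if its name is its own signature. We want the following.

- **(L6)** Marked turns preserve names. Every thick lane reaches a root and is reached from a root along tracks, and it forks in both directions.

In finite graphs, (L6) can be certified by colours. A lane reaches a root if it is one, or if one of its successors reaches a root. Two lanes on the same dart *diverge* if they have successors that lie on different darts or that diverge. A lane forks forwards if it diverges from itself. The backward properties are symmetric.

We record these facts at the tails of the lanes, with justifications and stages as in (L2). The extended colours still contain polynomially many atoms and form exponentially many orbits.

A *draft* is a finite decorated realisation that contains an initial label and satisfies (L1)–(L4), (L5′) and (L6).

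**Lemma 5.1.** *Every finite solution can be decorated as a draft.*

*Proof.* Use the canonical decoration, and let $\sqsubseteq_v$ be reachability in $\mathcal C(G)$. Arcs between equal ranks lie on cycles, so $\mathcal C^=(G)$ has the same reachability relation as $\mathcal C(G)$. This gives (L5′). For (L6), choose one lane in each strongly connected component of thick lanes, and use its signature as the name of the whole component. ∎

The marking of a draft need not be recurrent. The next lemma repairs this, using the following result.

**Theorem (Bourgain and Gamburd [7]).** *Let $u,u'\in SL_2(\mathbb Z)$ generate a free group of rank two. There is $\epsilon>0$ such that the following holds for all large primes $N$. In the Cayley graph of $\Gamma_N=SL_2(\mathbb Z/N)$ with respect to $u,u'$, every set $Z$ with $|Z|\leq|\Gamma_N|/2$ has at least $\epsilon|Z|$ boundary edges.*

**Lemma 5.2 (Rewiring).** *For every draft $G$ there is a finite graph with the same set of basic colours whose marking is recurrent.*

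*Proof.* In any finite graph, marked turns permute the thin lanes. So only thick lanes need attention.

*Extremal components.* Consider the digraph of thick lanes and marked turns of $G$. Let $W_1,\dots,W_r$ be those of its strongly connected components that are initial or terminal. By (L6), each $W_j$ contains a root $\ell_j$, which forks inside $W_j$ in at least one direction.

Hence there are two closed tracks at $\ell_j$ whose dart words $u_j,u_j'$ are incomparable as prefixes, or incomparable as suffixes. The words $u_ju_j'$ and $u_j'u_j$ are reduced and different. So $u_j$ and $u_j'$ generate a free subgroup of rank two in $F(G)$.

Embed $F(G)$ in $SL_2(\mathbb Z)$, and let $G_N$ be the cover defined by reduction modulo a prime $N$. The girth of $G_N$ tends to infinity with $N$.

*Cores.* Let $E$ be any set of $r$ edges of $G_N$. The arcs $g\to gu_j$ and $g\to gu_j'$ of the Cayley digraph correspond to tracks between lifts $(\ell_j,g)$ of $\ell_j$. At most $b$ of these tracks meet $E$, where $b$ is independent of $N$ and $E$. Delete the corresponding arcs.

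Before the deletion, every set had as many outgoing arcs as incoming ones. By expansion, there is therefore a constant $b'$, independent of $N$ and $E$, such that a set with no outgoing arc after the deletion has at most $b'$ elements or omits at most $b'$ elements.

List the strongly connected components of the remaining digraph in reverse topological order. The union of any initial segment of this list has no outgoing arc. So, for large $N$, one component omits at most $2b'$ elements. Call the corresponding lifts of $\ell_j$ the *core* $K_j$. They are mutually reachable by tracks avoiding $E$.

Fix $i$ with $2^i>2b'$. For large $N$, the $2^i$ products of $i$ factors from $\{u_j,u_j'\}$ are distinct in $\Gamma_N$. So every lift of $\ell_j$ has tracks of bounded length to $K_j$ and from $K_j$. Also, every thick lane of $G$ reaches some $\ell_j$ and is reached from some $\ell_j$. We obtain a bound $R$, independent of $N$ and $E$, with this property:

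$(\ast)$ *Every thick lane of $G_N$ has tracks of length at most $R$ to a core and from a core, both of its own name. For a lift of $\ell_j$, both cores can be taken to be $K_j$.*

Take $N$ so large that the girth exceeds $R+1$ and that we can choose lifts $\hat\ell_j$ of the $\ell_j$ whose edges are at pairwise distance greater than $R$. Let $e_j$ be the dart of $\hat\ell_j$, and let $E$ consist of these edges. The tracks that $(\ast)$ provides for a lane on $E$ contain no other lane on $E$.

*Switching.* For each name, order cyclically the indices $j$ for which $\ell_j$ has that name. Write $j^+$ for the successor of $j$. As the $\ell_j$ are roots, $e_j$ and $e_{j^+}$ have the same basic colour. Form $G'$ by pairing $e_j$ with $\bar e_{j^+}$ for every $j$. All vertices keep their basic colours.

For a thick lane $m$ of $G_N$ on $E$, let $m^{\mathrm{in}}$ be the lane of $G'$ that inherits its predecessors. Let $m^{\mathrm{out}}$ be the one that inherits its successors. There is a permutation $\theta$ of the thick lanes on $E$ such that
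$$m^{\mathrm{in}}=(\theta m)^{\mathrm{out}}\qquad\text{and}\qquad\theta\hat\ell_j=\hat\ell_{j^+}.$$

By $(\ast)$, the graph $G'$ has a track from $K_j$ through $\hat\ell_j^{\,\mathrm{in}}$ to $K_{j^+}$. So all cores with a given name $\nu$ lie in one strongly connected component $\mathcal S_\nu$ of the thick lanes of $G'$.

The switch also redirects the other lanes on $E$, and these may have different names. Write $\nu(m)$ for the name of $m$ in $G_N$. By $(\ast)$, there are tracks
$$\mathcal S_{\nu(m)}\ \longrightarrow\ m^{\mathrm{in}}=(\theta m)^{\mathrm{out}}\ \longrightarrow\ \mathcal S_{\nu(\theta m)}.$$
Going round the cycle of $\theta$ through $m$, we see that $m^{\mathrm{in}}$ and $m^{\mathrm{out}}$ both lie in $\mathcal S_{\nu(m)}$.

Finally, a marked turn between thick lanes of name $\nu$ lies on a track of $G_N$ between two cores of name $\nu$. Replace each lane $m$ of this track that lies on $E$ by a track of $G'$ from $m^{\mathrm{in}}$ to $m^{\mathrm{out}}$. The turn now lies on a track from $\mathcal S_\nu$ to $\mathcal S_\nu$, and hence on a closed track. ∎

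One more cover removes the forbidden paths.

**Theorem (Ribes and Zalesskii [21]).** *Let $H_1,\dots,H_n$ be finitely generated subgroups of a free group, and let $g\notin H_1\cdots H_n$. Then in some finite quotient, the image of $g$ lies outside the image of $H_1\cdots H_n$.*

**Lemma 5.3.** *If a draft exists, then a finite solution exists.*

*Proof.* Let $G$ be the graph given by Lemma 5.2. It satisfies (L1)–(L4) and (L5′), since these depend only on basic colours. Its marking is adequate and recurrent, so its required arcs lie on cycles. This remains true in every finite cover, because a sufficiently often repeated cycle lifts to a closed path.

Fix a pair $(p,q)$ forbidden at a vertex $v$. Let $W\subseteq F(G)$ be the set of values of the paths of $\mathcal C^=(G)$ from $(v,p)$ to $(v,q)$. By (L5′), $1\notin W$.

By (L4), such a path uses each rank-increasing arc at most once. All other arcs are reversible. So the values of the rank-preserving paths between two given configurations form a coset of a finitely generated subgroup, or the empty set. It follows that $W$ is a finite union of sets $gH_1\cdots H_n$, with each $H_i$ finitely generated.

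By the theorem above, there is a finite quotient of $F(G)$ in which the image of $W$ avoids $1$. Taking a product, one quotient works for all $v,p,q$. The corresponding cover has no forbidden path, so it is a solution. ∎

It remains to decide whether a draft exists. A finite multiset of colours is *balanced* if each dart colour occurs in it as often as its partner. These are exactly the multisets whose darts can be paired up to form a graph. Appendix B proves the following.

**Lemma 5.4.** *Let $X$ be an invariant set of colours over $\mathbb Q$, with $M$ orbits and at most $k$ atoms per colour. The set of colours that occur in balanced multisets over $X$ is computable in time $(Mk^k)^{O(k)}$, up to a factor polynomial in the size of the description of $X$.*

> **Deciding (finite) satisfiability of a tame formula**
>
> 1. Compute the specification of Lemma 2.2.
> 2. For arbitrary models, compute the greatest saturated set (Lemma 4.3).
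> 3. For finite models, apply Lemma 5.4 to the extended colours that satisfy (L1)–(L4), (L5′) and the local certificate for (L6).
> 4. Accept if a remaining colour has an initial label.

*Proof of Theorem 1.1.* The procedure is correct by Lemmas 2.2, 4.2, 5.1 and 5.3. It runs in exponential time, as $M$ is exponential and $k$ is polynomial. Both lower bounds hold already for PDL, which has the finite model property [11]. ∎

## 6 The Frontier: Which Loops Can Be Enforced?

*Proof of Theorem 1.2.* (1) Let $\alpha$ be the syntactic morphism of $L$. For each idempotent $e\in\alpha(L)$, put $L_e=\alpha^{-1}(e)$. Then $L_e=L_e^+\subseteq L$.

By assumption, every $w\in L$ has a power in some $L_e$. Since a cycle can be traversed repeatedly,
$$\mathrm{loop}(L)\ \equiv\ \bigvee_e\mathrm{loop}(L_e^+)$$
holds under every substitution. Apply this equivalence after naming the tests, as in Step 1 of Appendix A. As $L$ is fixed, the translation is polynomial, and Theorem 1.1 applies. Hardness is again inherited from PDL.

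(2) Replace $w$ by its greatest power in $L$, and write $w=y_1\cdots y_m$. Now $w^n\in L$ holds only for $n=1$.

Take actions $a,b,t$, and use graded modalities to make them deterministic in both directions. Take mutually exclusive propositions $C_1,\dots,C_m$. Require that:

- for $i<m$, every $C_i$-world has a $t$-successor in $C_{i+1}$;
- every $C_1$-world has $a$-, $\bar a$-, $b$- and $\bar b$-successors in $C_1$.

Put
$$s_i=C_i?\circ t\quad(i<m),\qquad s_m=C_m?\circ\bar t^{\,m-1}\circ a\circ b\circ\bar a\circ\bar b.$$
Substitute for each variable $y$ the union of the $s_i$ with $y_i=y$, reading an empty union as a false test.

From a $C_1$-world, only prefixes of $w^\omega$ can be executed, and only powers of $w$ lead back to $C_1$. So the resulting $L$-loop is equivalent there to $\mathrm{loop}(a\circ b\circ\bar a\circ\bar b)$. Requiring it at all $C_1$-worlds makes $a$ and $b$ commuting permutations of these worlds. All these requirements can be imposed throughout a connected model, using a box over the iterated union of all letters.

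Adding propositions for tiles reduces the domino problem to satisfiability, and the periodic domino problem to finite satisfiability. Both are undecidable [3, 13].

Finally, let $L$ be star-free. By [22], for each word $w$, membership of $w^n$ in $L$ is independent of $n$ for large $n$. So exactly one of the two cases applies. ∎

## 7 Conclusions

Cycles can be enforced through counted edges at no cost in worst-case complexity, provided that they are self-reachability conditions. This holds over finite and arbitrary models, and in the presence of arbitrary forbidden cycles.

Theorem 1.2 leaves open the shapes that count repetitions modulo a number, such as $x(xx)^*$. Every word of this language has infinitely many powers in it, yet a double cover can destroy the enforced cycle. We have also not treated nominals, which covers do not preserve.

## A Appendix for Section 2 (Proof of Lemma 2.2)

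Each step preserves satisfiability and finite satisfiability. The first three take polynomial time.

**Step 1: naming.** Give each occurrence $\chi$ of a subformula a fresh proposition $P_\chi$. Let $\chi'$ be $\chi$ with its maximal proper subformulæ replaced by their names. Add the axiom $P_\chi\to\chi'$ if the occurrence is positive, and $\neg P_\chi\to\neg\chi'$ otherwise. Rewrite $\langle\pi\rangle P$ as $\langle\pi\circ P?\rangle\top$.

All operators except negation are monotone in their subformulæ. So $\varphi$ is equisatisfiable with the demand that $P_\varphi$ hold somewhere and all axioms hold everywhere.

Each axiom is Boolean or has the form $\beta\to\psi$ or $\beta\to\neg\psi$. Here $\beta$ is Boolean, all tests are atomic, and $\psi$ is one of $\langle\pi\rangle\top$, $\langle\sigma\rangle^{\geq n}P$ and $\mathrm{loop}(\pi)$.

**Step 2: removing uncounted loops.** Call an axiom $\beta\to\mathrm{loop}(\pi)$ *special* if $\pi$ is not of the form $\rho^+$. By tameness, $\pi$ then uses only uncounted actions. We represent its witnessing cycles by auxiliary paths.

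Take fresh propositions $O$, $\mathit{First}$ and $\mathit{Last}$, a fresh action $\mathit{pos}$, and a fresh action $n_\sigma$ for each uncounted letter $\sigma$. Let $n$ be the union of the $n_\sigma$. For uncounted $a$, put
$$\mathit{at}=\mathit{pos}\cup(\mathit{Last}?\circ\bar n^*\circ\mathit{First}?\circ\mathit{pos}),\qquad \hat a=a\cup\big(\overline{\mathit{at}}\circ(n_a\cup\overline{n_{\bar a}})\circ\mathit{at}\big).$$
Here a bar over a program denotes its converse.

Replace each special axiom by
$$O\wedge\beta\to\langle\overline{\mathit{pos}}\circ\mathit{First}?\circ\pi'\circ\mathit{Last}?\rangle\top,$$
where $\pi'$ is $\pi$ with each $\sigma$ replaced by $n_\sigma$. Guard every other axiom by $O$, and replace each uncounted $a$ in it by $\hat a$, and $\bar a$ by the converse of $\hat a$. Require $O\wedge P_\varphi$ somewhere. Finally, add these axioms:

- $[\mathit{at}]O$ and $[n]\langle\mathit{at}\rangle\top$;
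- $O\to[\sigma]O$ for every old letter $\sigma$;
- $P\to[\mathit{at}]P$ and $\neg P\to[\mathit{at}]\neg P$ for every old proposition $P$.

They contain no loops, and Step 1 brings them into the required form.

Given a model of the old axioms, label its worlds with $O$. For each special demand, choose a witnessing cycle $x_0,\dots,x_m=x_0$. Add a fresh path $t_0,\dots,t_m$ that spells its letters with the actions $n_\sigma$. Mark $t_0$ by $\mathit{First}$ and $t_m$ by $\mathit{Last}$. Give $t_i$ the old propositions of $x_i$ and a $\mathit{pos}$-edge to $x_i$. Then $\mathit{at}=\mathit{pos}$ and $\hat a=a$, and the new axioms hold.

Conversely, restrict a model of the new axioms to $O$, and interpret each uncounted $a$ by $\hat a$. The non-special axioms hold. A special demand at $x$ has a path $t_0,\dots,t_m$, both of whose ends have $x$ as an $\mathit{at}$-successor. Choosing $\mathit{at}$-successors for its inner vertices gives a $\pi$-cycle at $x$.

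**Step 3: removing diamonds.** Let $U$ be the iterated union of all letters. Replace $\langle\pi\rangle\top$ by the equivalent $\mathrm{loop}((\pi\circ U)^+)$. All positive loops are now self-reachability conditions. Closing a single world under witnesses shows that countable models suffice.

**Step 4: allowing parallel edges.** We may allow structures with parallel edges, counted with multiplicity. Given such a model, take as worlds the pairs $(x,g)$, where $g$ is a finite set of edges. Lift each edge $e$ from $x$ to $y$ to the edges from $(x,g)$ to $(y,g\mathbin\triangle\{e\})$.

The result has no parallel edges, and it is finite if the original is. It has the same neighbour counts, and its cycles project to cycles. Every cycle traversed twice lifts to a cycle. So all axioms are preserved.

**Step 5: lists.** As is standard for counting [10], we represent a world by a finite or infinite list. The list has a first vertex, followed by one vertex for each incident edge-end. A vertex label records:

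- the valuation $\tau$ of the world, which must satisfy the Boolean axioms;
- whether the vertex is first, and whether it is last;
- unless it is first, the letter $\sigma$ of its edge and the valuation $\tau'$ at the other end;
- for each graded formula $\langle\sigma_j\rangle^{\geq n_j}P_j$, the number of matching edges before and after this vertex, capped at $n_j$.

The counters start at zero. We discard labels in which a counter reaches $n_j$ although $\tau$ triggers an axiom $\beta\to\neg\langle\sigma_j\rangle^{\geq n_j}P_j$. A label is initial if $\tau$ makes the required formula $O\wedge P_\varphi$ true.

Darts between consecutive list vertices carry a direction, $\tau$, and the current counters. The third dart of a vertex carries $(\sigma,\tau,\tau')$, whose partner is $(\bar\sigma,\tau',\tau)$.

For each loop axiom, add to $Q$ the states of an automaton with $\varepsilon$-transitions, an initial state $q_0$ and a final state $q_f$. These states cross list darts unchanged, and they cross the third darts according to their $\sigma$-transitions. Tests true in $\tau$ and $\varepsilon$-transitions give stationary arcs.

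- For $\beta\to\neg\mathrm{loop}(\pi)$, use an automaton for $\pi$, and forbid $(q_0,q_f)$ wherever $\beta$ holds.
- For $\beta\to\mathrm{loop}(\rho^+)$, use an automaton for $\rho$. Add the stationary arc $(q_f,q_0)$ everywhere, and require it wherever $\beta$ holds.

We can also demand that the list of a vertex contain a vertex with a given property. Take fresh states $s,s'$ that cross only list darts, unchanged. Add the arc $(s,s')$ everywhere, and require it where the demand is made. Add $(s',s)$ at the vertices with the property.

Use this device to demand a first vertex in every list, and to demand the counter value $n_j$ wherever an axiom $\beta\to\langle\sigma_j\rangle^{\geq n_j}P_j$ is triggered.

The list components of a solution are then finite or one-way infinite paths with correct counters. Contracting them gives a model in the sense of Step 4. Conversely, every countable model expands to a solution. Both translations preserve finiteness. ∎

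## B Appendix for Section 5 (Proof of Lemma 5.4)

Write $\mathrm{at}(c)$ for the set of atoms of a colour $c$. For a finite $S\subseteq\mathbb Q$, the terms *$S$-orbit* and *$S$-invariant* refer to the automorphisms that fix $S$ pointwise.

Let $\partial c$ be the formal sum of $d-\bar d$ over the dart colours $d$ of $c$. A multiset is balanced exactly when its vectors $\partial c$ sum to zero. Replacing each dart colour by its $S$-orbit gives a vector $\partial_SO$ that depends only on the $S$-orbit $O$ of $c$.

A pair $(c,s)$ is *$S$-admissible* if $S\subseteq\mathrm{at}(c)$ and $s\in\mathrm{at}(c)\setminus S$. There are no such pairs when $|S|\geq k$, so the following recursive definition is well founded.

**Definition B.1 (Stability).** An $S$-invariant set $X$ is *$S$-stable* if:

- **(S1)** there are positive rationals $x_O$, indexed by the $S$-orbits $O\subseteq X$, with $\sum_Ox_O\,\partial_SO=0$;
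- **(S2)** for every non-empty $S$-invariant set $P$ of $S$-admissible pairs over $X$, there are $t\notin S$ and an $(S\cup\{t\})$-stable $X'\subseteq X$ such that $t=\max\{s:(c,s)\in P,\ c\in X'\}$; and the same holds with $\min$ in place of $\max$.

Unions of $S$-stable sets are $S$-stable. We show that the greatest $\emptyset$-stable subset of $X$ is the set sought in Lemma 5.4, and then we compute it.

**Lemma B.2.** *If $B$ is a balanced multiset, then the union of the $S$-orbits of its members is $S$-stable.*

*Proof.* Use downward induction on $|S|$. Counting the members of $B$ in each orbit gives (S1). For (S2), let $t$ be the greatest, or least, $s$ such that $(c,s)\in P$ for some $c\in B$. Let $X'$ be the union of the $(S\cup\{t\})$-orbits of the members of $B$. ∎

The converse needs two auxiliary lemmas. The first is a finitely supported version of the Euler-characteristic measure on $(\mathbb Q,<)$ studied in [16].

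**Lemma B.3.** *For each $S$, one can put a finitely supported signed measure $\mu_O$ of total mass $1$ on each $S$-orbit $O$ of colours or dart colours, so that*
$$\sum_Ox_O\,\partial_SO=0\quad\text{implies}\quad\sum_Ox_O\sum_c\mu_O(c)\,\partial c=0.$$

*Proof.* We first work in one open interval. We construct integer-valued signed measures $\mu_0,\dots,\mu_k$ on increasing tuples of lengths $0,\dots,k$. The measure $\mu_0$ has mass $1$, and deleting any one coordinate sends $\mu_m$ to $\mu_{m-1}$.

Choose a point $z$ of the interval. By induction on $k$, take such families $\alpha_0,\dots,\alpha_{k-1}$ to the left of $z$ and $\beta_0,\dots,\beta_{k-1}$ to its right. For $1\leq m\leq k$, put
$$\mu_m=\sum_{i+j=m-1}\alpha_i\otimes z\otimes\beta_j\;-\sum_{\substack{i+j=m\\ i,j\geq1}}\alpha_i\otimes\beta_j.$$

The case $m=1$ is clear. For $m\geq2$, delete coordinate $n$. The first sum becomes the first sum of $\mu_{m-1}$, plus the term $\alpha_{n-1}\otimes\beta_{m-n}$. The second sum becomes the second sum of $\mu_{m-1}$, plus the same term. The extra terms cancel.

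An $S$-orbit is a product of sets of increasing tuples, one for each gap of $S$. Give it the product measure. Passing from a colour to one of its dart colours only deletes coordinates, and passing to a partner keeps all coordinates. So $\sum_c\mu_O(c)\,\partial c$ is the image of $\partial_SO$ under the linear map $O'\mapsto\mu_{O'}$. ∎

The second lemma is a variant of the domination lemma of [5]. A *cut* of a total preorder is a non-empty, proper, downward-closed subset.

**Lemma B.4.** *Let $\preceq$ be an $S$-invariant total preorder on an $S$-invariant set $Y$ of colours. Suppose that it has at least two classes but no $S$-invariant cut. Then there is an $S$-equivariant choice $d(c)\in\mathrm{at}(c)\setminus S$ such that either $d(c)<d(c')$ always implies $c\prec c'$, or it always implies $c'\prec c$.*

*Proof.* Some cut has the form $\{c:c\prec c_0\}$, and it is $(S\cup\mathrm{at}(c_0))$-invariant. Choose a cut $Z$ that is $(S\cup T)$-invariant, where $T$ is disjoint from $S$ and as small as possible. Then $T\neq\emptyset$.

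For $s\in T$, let $I_s$ be the gap of $(S\cup T)\setminus\{s\}$ containing $s$. Moving $s$ to $s'\in I_s$, while fixing the rest of $S\cup T$, transforms $Z$ into a cut $Z_s(s')$.

Cuts are linearly ordered by inclusion, and all increasing pairs in $I_s$ lie in one orbit. By the minimality of $T$, the family $Z_s(\cdot)$ is therefore strictly monotone. Again by minimality, its union is $Y$ and its intersection is empty.

Suppose that $T$ contains distinct atoms $s$ and $t$. Let $J_s$ be the part of $I_s$, on one side of $s$, on which the cut grows, and define $J_t$ likewise. Both are gaps of $S\cup T$.

If they differ, then $J_s\times J_t$ is a single $(S\cup T)$-orbit. So one inclusion, say $Z_s(s')\subseteq Z_t(t')$, holds for all its pairs. This is impossible, since the cuts $Z_s(s')$ exhaust $Y$. If the two gaps coincide, then the two gaps on which the cuts shrink differ, and the same argument applies to intersections.

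Hence $T=\{s\}$. For $c\in Y$, the set $\{s'\in I_s:c\in Z_s(s')\}$ is a non-empty proper end segment of $I_s$. It is $(S\cup\mathrm{at}(c))$-invariant, so its endpoint $d(c)$ inside $I_s$ is an atom of $c$. If $d(c)\neq d(c')$, any point between these two atoms gives a cut that separates $c$ from $c'$. The direction depends only on the monotonicity of $Z_s(\cdot)$. ∎

**Lemma B.5.** *Every colour of an $\emptyset$-stable set $X$ occurs in a balanced multiset over $X$.*

*Proof.* Suppose that some colour does not. Then no colour of its orbit $O_0$ does.

*A potential.* For each finite $A\subseteq\mathbb Q$, apply Farkas' lemma to the finitely many colours of $X$ with atoms in $A$. It gives a linear functional $f_A$ such that $f_A(\partial c)\geq0$ for all these colours, with strict inequality on $O_0$.

We deduce that there are an ordered $\mathbb Q$-vector space $V$ and a map $\eta:X\to V$ such that:

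1. $\eta\geq0$ on $X$, and $\eta>0$ on $O_0$;
2. $\sum y_c\eta(c)=0$ for every finitely supported rational $y$ with $\sum y_c\,\partial c=0$;
3. for each rational $\alpha$, the truth of $\eta(c)\leq\alpha\eta(c')$ depends only on the orbit of $(c,c')$.

Indeed, finitely many of these requirements mention finitely many atoms and finitely many $\alpha$. Take $A$ large, and colour its subsets of size at most $2k$ by the outcomes of the relevant comparisons between values $f_A(\partial c)$. By Ramsey's theorem, some automorphism $g$ moves the mentioned atoms into a homogeneous subset of $A$. Then $c\mapsto f_A(\partial(gc))$ satisfies those requirements. Compactness gives $\eta$.

Put $c\preceq c'$ if $\eta(c)\leq n\eta(c')$ for some $n\in\mathbb N$. This is an invariant total preorder.

*Isolating a top class.* Consider triples $(S,X',Y)$ such that:

- $X'\subseteq X$ is $S$-stable;
- $Y$ is a non-empty $S$-invariant subset of $X'$ that is upward closed in $X'$;
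- every $c\in Y$ satisfies $\eta(c)>0$ and $S\subseteq\mathrm{at}(c)$.

One such triple is $(\emptyset,X,\{c:\eta(c)>0\})$. Choose a triple with $|S|$ maximal, and then with $Y$ minimal. By minimality, $Y$ has no $S$-invariant cut.

Suppose that $Y$ has at least two classes. Take $d$ from Lemma B.4, and apply (S2) to $\{(c,d(c)):c\in Y\}$ in the direction in which $\preceq$ increases. We obtain $t$ and an $(S\cup\{t\})$-stable set $X''\subseteq X'$. The set $\{c\in Y\cap X'':d(c)=t\}$ is non-empty and upward closed in $X''$. This contradicts the maximality of $|S|$. So $Y$ is a single class.

*The contradiction.* Fix $c_0\in Y$. For $c\in X'$, put
$$w(c)=\inf\{\alpha\in\mathbb Q:\eta(c)\leq\alpha\eta(c_0)\}.$$
Then $w$ is positive on $Y$ and zero elsewhere. It satisfies every rational linear relation that $\eta$ satisfies on $X'$.

By (3), the ratio $w(c)/w(c')$ on $Y$ depends only on the orbit of $(c,c')$, so it takes finitely many values. If $g$ fixes $S$ and $c\in Y$, then
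$$w(g^nc)/w(c)=\big(w(gc)/w(c)\big)^n$$
for all $n$. Hence $w(gc)=w(c)$, and $w$ is constant on $S$-orbits.

Take the positive numbers $x_O$ that (S1) gives for $X'$. By Lemma B.3 and (2), $\sum_Ox_Ow(O)=0$. But all terms are non-negative, and some term is positive. ∎

**The algorithm.** By Lemmas B.2 and B.5, it remains to compute the greatest $S$-stable subset $\mathrm{St}_S(X)$ of an $S$-invariant set $X$. We repeat two kinds of deletion until neither applies.

The first deletes every $S$-orbit whose variable is zero in all non-negative solutions of the equation in (S1). This is linear programming.

The second handles (S2). We describe it for $\max$; the case of $\min$ is symmetric. Call $(c,t)\in P$ *extremal for $P$* if
$$c\in\mathrm{St}_{S\cup\{t\}}\big(\{c'\in X:\text{there is no }(c',s)\in P\text{ with }s>t\}\big).$$
The conclusion of (S2) holds for $P$ exactly when $P$ has an extremal pair. Moreover, a pair that is extremal for $P$ is extremal for every invariant subset of $P$ containing it.

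Start with all admissible pairs, and repeatedly remove the extremal ones. This yields the greatest invariant set $P^*$ with no extremal pair. No colour occurring in $P^*$ belongs to an $S$-stable subset of $X$, since (S2) for that subset would give an extremal pair of $P^*$. Delete all these colours.

Neither deletion removes a colour of $\mathrm{St}_S(X)$. When neither applies, the remaining set is $S$-stable.

The recursion has depth at most $k$. At each level there are at most $Mk(2k+1)^k$ orbits of colours and of admissible pairs. Each call makes a number of recursive calls polynomial in this quantity. The bound of Lemma 5.4 follows. ∎
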